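# Optimal Two-Stage Group Testing on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pooled tests are needed to find every infected individual in two stages when infection spreads through a known network. Tests are exact, no misclassification is allowed, and the minimum is taken over all two-stage procedures. Suppose each of $N$ individuals starts an outbreak with probability $\varepsilon\to0$, outbreak sizes have bounded mean and light tails, outbreaks are weakly dependent, and $N\varepsilon\gg\ln(1/\varepsilon)$. We show the optimal expected number of tests is $(\kappa+o(1))\,N\varepsilon\ln(1/\varepsilon)/(\ln2)^2$, where $\kappa$ is the cost of fractionally covering the network by small groups that few outbreaks reach. The formula holds when $N\to\infty$ before $\varepsilon\to0$. On a finite network it holds, to any fixed accuracy, outside a set of values of $\ln\ln(1/\varepsilon)$ of bounded measure, and at the remaining values we give upper and lower bounds. For Reed–Frost epidemics on bounded-degree graphs, secondary infections cost nothing in the iterated limit exactly when the graphs are hyperfinite. On tree-like graphs, the optimum is given by a maximum spanning forest. For one generation of spread on a stochastic block model, we find the optimum for every community size. We also solve the single-seed model of Bertolotti and Jadbabaie when infection is rare in every community and the expected number of cases is much larger than $\ln^2N$.

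## 1 Introduction

A pooled test combines several samples and reports whether any of them is infected. Since Dorfman (1943), most screening programs have used such tests in two stages: the first clears most of the population and the second settles the rest. For independent infections, the best two-stage cost is known. At small prevalence $\varepsilon$, it is asymptotically $N\varepsilon\ln(1/\varepsilon)/(\ln2)^2$ tests (Mézard and Toninelli, 2011). We call this quantity one *unit*.

Infections are not independent, because they pass along contacts. Bertolotti and Jadbabaie (2020) showed that, on a stochastic block model, grouping by community is at least as good as grouping at random, and that the gain grows with the strength of the communities. Their procedures, and their lower bound, split the population into disjoint groups of one size. This leaves three questions. What does the best of all two-stage procedures cost on a given network? Which groups should it keep together? Which property of the network decides the gain?

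We answer these questions for epidemics made of many small outbreaks. Let $\varepsilon$ be the rate at which outbreaks start. Charge a set of individuals the expected number of sources whose outbreak would reach it, and let $\kappa$ be the least cost per person of a fractional cover by small sets. Under the assumptions of section 3, and apart from exceptional values of $\varepsilon$ described in section 4, the optimum is $\kappa$ units.

As an illustration, let everyone have three contacts, and let each contact transmit with probability $0.4$. On a random 3-regular graph, an outbreak infects 7 people on average, and the standard design that pools individuals at random uses 7 units. We show the optimum is 3 units, attained by pooling pieces of a spanning tree. On a hexagonal lattice, the optimum is 1 unit. The two epidemics have the same entropy to leading order, so entropy does not determine the cost of two-stage testing.

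Several works exploit correlated infections. Lin et al. (2020) and Silva and Singh (2021) study disjoint pools, and the latter give hardness results and heuristics for choosing them. Nikolopoulos et al. (2021) combine tests of whole families with tests of their members, an idea that our design extends to all scales. Ahn et al. (2021) introduce the many-seed version of the block model and give adaptive algorithms that are order-optimal in some regimes. Nikpey et al. (2022) bound the number of tests when percolation clusters share a state. Li et al. (2026) give graph-aware non-adaptive designs and counting bounds. To our knowledge, the sharp constant over all error-free two-stage procedures was known only for independent infections. Our proofs build on two ideas of Mézard and Toninelli: weighting pools through a correlation inequality, and placing each item in a fixed number of random pools. The covering formula, the multiscale design, and the entropy converse are new here.

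## 2 Setup

Let $V$ be a population of size $N$ and let $X\subseteq V$ be the random infected set. A pool is a subset of $V$, and it is positive when it meets $X$. A two-stage procedure tests a fixed list of pools, and then a second list chosen from the first results. Pools may overlap and have any size. The procedure must determine $X$ for every $X\subseteq V$. Let $T^*$ be the least expected number of tests of such a procedure. Entropy $H$ is measured in nats.

Let $U$ be the set of individuals who lie in no negative first-stage pool. The following standard observation (see Berger and Levenshtein, 2002) starts each of our lower bounds.

**Lemma 1.** *The second stage uses at least $|U\setminus X|$ tests.*

Our lower bounds also use the function $w(\lambda)=-\ln(1-e^{-\lambda})$, which satisfies

$$\lambda\,w(\lambda)\le(\ln2)^2\qquad\text{for all }\lambda>0. \tag{1}$$

Our upper bounds start from a list of *blocks*, which are subsets of $V$ that we keep together. Repeats are allowed. Each block is placed in an independent, uniformly random pool, and the second stage tests the members of $U$ individually.

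**Lemma 2.** *Given a list of blocks, let $K$ be the number that meet $X$, and let $D(v)$ be the number that contain $v$ and miss $X$. Let $0<\delta<1/4$, $\beta=2/(1+2\delta)$, $K_0>0$ and $M=\lceil K_0/\ln2\rceil+1$. Then*

$$T^*\le M+\sum_v\mathrm E\,\beta^{-D(v)}+N\left[\Pr(K>K_0)+e^{-2\delta^2M}\right].$$

Both lemmas are derived in appendix A.1.

## 3 Model

Each individual $u$ has a random set $C_u\ni u$, the outbreak that $u$ would cause. The network and the disease enter only through the joint law of these sets, which is known. Independently of the outbreaks, each individual is a *seed* with probability $\varepsilon$, independently of the others. The infected set $X$ is the union of the outbreaks of the seeds. We write

$$k=N\varepsilon,\qquad L=\ln(1/\varepsilon),\qquad \tau=\frac{(\ln2)^2\,T^*}{kL}.$$

Thus $\tau$ is the optimal cost in units.

For $S\subseteq V$, let $r(S)$ be the number of $u$ with $C_u\cap S\ne\emptyset$, and let $\sigma(S)=\mathrm E\,r(S)$. When transmission is symmetric, $\sigma$ is the influence function of Kempe et al. (2003). It is increasing in $S$, and $\sigma(S)\ge|S|$. We write $\sigma(v)$ for $\sigma(\{v\})$. The mean outbreak size is $\chi=N^{-1}\sum_v\sigma(v)$.

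**Assumption 1.** *For a constant $A\ge1$:*

*(a) $N^{-1}\sum_u\mathrm E\,e^{|C_u|/A}\le2$ and $N^{-1}\sum_v\sigma(v)^2\le A^2$.*

*(b) $\operatorname{Var}r(S)\le A\,\sigma(S)$ for every $S$.*

*(c) For every set of seeds, the union of their outbreaks is stochastically dominated by the union of independent copies of those outbreaks.*

Part (a) gives $\chi\le A$. Parts (b) and (c) are automatic when the outbreaks are independent, whatever their laws.

The assumption also covers the *Reed–Frost* model, in which outbreaks interact. Each pair $\{u,v\}$ is open independently with probability $q_{uv}$. For a fixed number of generations $g\in\{1,2,\dots,\infty\}$, the set $C_u$ consists of those joined to $u$ by an open path of at most $g$ edges. Appendix A.2 verifies assumption 1 whenever $\max_u\mathrm E|C_u|$ is bounded. When $g=1$, each pair is used in at most one direction, so we may take the outbreaks to be independent without changing the law of $X$. The Reed–Frost model *on a graph $G$* has $q_{uv}=\alpha$ on edges and $q_{uv}=0$ elsewhere, for a fixed $\alpha\in(0,1)$.

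Our measure of community structure at scale $s\ge1$ is

$$\kappa(s)=\frac1N\min\Big\{\sum_{|S|\le s}x_S\,\sigma(S)\ :\ x\ge0,\ \ \sum_{S\ni v}x_S\ge1\text{ for all }v\Big\}. \tag{2}$$

Since $\sigma$ is increasing, some optimal cover has $\sum_{S\ni v}x_S=1$ for every $v$. We call such a cover *exact*. The function $\kappa$ is nonincreasing, with $1\le\kappa(s)\le\kappa(1)=\chi$. For a partition, the objective is the mean number of parts that an outbreak touches.

Unless stated otherwise, limits are taken as $\varepsilon\to0$ and $k/L\to\infty$, with $A$ fixed. The network may vary arbitrarily with $N$.

## 4 Results

Our main result bounds the optimal cost on every network.

**Theorem 1.** *Under assumption 1, for any $s=s(\varepsilon)$ with $\varepsilon s\to\infty$,*

$$\max\Big\{\kappa(s),\ \frac{H(X)}{kL}\Big\}-o(1)\ \le\ \tau\ \le\ \int_0^1\kappa(\varepsilon^{-\theta})\,d\theta+o(1).$$

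*The error terms are uniform over networks. The bounds meet in the following two senses.*

*(i) For any sequence of networks satisfying assumption 1 with the same $A$,*

$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\tau=\lim_{s\to\infty}\limsup_{N\to\infty}\kappa(s).$$

*(ii) For every $\delta>0$ there is a constant $A'=A'(A,\delta)$ with the following property. On each network, among all $\varepsilon$ with $L\ge A'$ and $k\ge A'L$, we have $|\tau-\kappa(1/\varepsilon)|\le\delta$ except for a set of values of $\ln L$ of Lebesgue measure at most $A'$.*

The proof is in appendix A.3. In the design behind the upper bound, each individual lies in about $\log_2(1/\varepsilon)$ blocks, with size limits ranging from $1$ to $1/\varepsilon$. Large blocks locate an outbreak cheaply, and small blocks separate it from its neighbors. The entropy bound says that on none of these networks can two stages learn more than $\ln2+o(1)$ bits per test.

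We next evaluate the optimum in the block model. There are $N/m\ge2$ communities of size $m\ge2$. Contacts occur with probability $p$ within a community and $q\le p$ between communities, and a seed infects each contact with probability $\alpha$. The tester knows the communities but not the contacts. Put

$$q_1=p\alpha,\qquad q_2=q\alpha,\qquad a=(m-1)q_1,\qquad b=(N-m)q_2.$$

**Theorem 2.** *(i) With seeds at rate $\varepsilon$ and $a+b$ bounded,*

$$\tau=1+b+a\min\Big\{1,\frac{\ln m}{L}\Big\}+o(1).$$

*(ii) With one uniformly random seed, if $N\to\infty$, $q_1\to0$ and $(a+b)/\ln^2N\to\infty$, then*

$$T^*=(1+o(1))\,\frac{a\ln(1/q_1)+b\ln(1/q_2)}{(\ln2)^2},$$

*where the second term is zero if $q_2=0$.*

The proof is in appendix A.4. Part (i) is the model of Ahn et al. (2021). Each infection that leaves a community costs a full unit, while one that stays costs the fraction $\min\{1,\ln m/L\}$. Part (ii) is the model of Bertolotti and Jadbabaie (2020), and needs a separate argument because its single outbreak is large. Their lower bound for disjoint groups is always at least $2\sqrt N$, so overlapping pools go far below it when $a+b\ll\sqrt N/\ln N$.

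Now suppose the tester knows the contact graph $G$. Let $N\varphi(s)$ be the least number of edges whose deletion leaves components of at most $s$ vertices. A graph sequence is *hyperfinite* if $\lim_{s\to\infty}\limsup_N\varphi(s)=0$ (Elek, 2007). Lattices are hyperfinite and expanders are not.

**Theorem 3.** *Consider the Reed–Frost model on graphs of maximum degree at most $\Delta$, with $\max_u\mathrm E|C_u|\le\chi_0$, where $\Delta$ and $\chi_0$ are constants. Then $H(X)=kL+O(k)$ and*

$$1+\frac\alpha\Delta\,\varphi(s)\le\kappa(s)\le1+\chi_0\,\varphi(s).$$

*Consequently, $\lim_{\varepsilon\to0}\limsup_N\tau=1$ if and only if the sequence is hyperfinite.*

The proof is in appendix A.5. Hyperfiniteness is therefore the exact form of strong community structure under which two stages test an epidemic as cheaply as they would test its seeds alone.

Finally, we solve the covering problem on sparse random networks. Call a graph sequence *tree-like* if, after deleting $o(N)$ edges, every set $Y$ of at most $L/\varepsilon$ vertices induces a subgraph that can be made acyclic by deleting $o(|Y|)$ edges, uniformly in $Y$. Give each edge $e$ the weight

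$$c_e=\sum_u\Pr(\text{both ends of }e\text{ lie in }C_u),$$

and let $F$ be the maximum total weight of a forest in $G$.

**Theorem 4.** *For the Reed–Frost model on a tree-like sequence satisfying assumption 1,*

$$\tau=\chi-F/N+o(1).$$

*If $g=1$ and $G$ has edge set $E$ and $c(G)$ components, this equals $1+2\alpha(|E|-N+c(G))/N+o(1)$. In particular, the following hold with high probability over $G$.*

*(i) On a random $d$-regular graph with fixed $d\ge3$, $g=\infty$ and $(d-1)\alpha<1$,*

$$\tau=\frac{1-\alpha}{1-(d-1)\alpha}+o(1).$$

*(ii) On an observed block model with a fixed number of equal communities, fixed mean degree $d$ and $g=1$,*

$$\tau=1+\alpha(d-2+2y-dy^2)+o(1),$$

*where $y$ is the least positive solution of $y=e^{d(y-1)}$.*

The proof is in appendix A.6. The groups to keep together are pieces of a maximum spanning forest. In case (i), the ratio $T^*/H(X)$ grows without bound as $\alpha$ approaches the epidemic threshold. In case (ii), the answer does not depend on $p/q$, and theorem 2 gives $1+\alpha d$ when only the communities are known. With communities this large, the saving comes entirely from knowing individual contacts.

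Our results have limits. On a general network at an exceptional value of $\varepsilon$, we prove only the bounds of theorem 1. Apart from theorem 2(ii), we do not treat large outbreaks. We also do not treat noisy tests or procedures that may err, for which the constants can differ even with independent infections (Aldridge et al., 2019).

## A Appendix

### A.1 Derivation of lemmas 1 and 2

**Lemma 1.** Let $v\in U\setminus X$. The infected sets $U$ and $U\setminus\{v\}$ give the same first-stage results as $X$. To tell them apart, the second stage must include a pool that meets $U$ in exactly $\{v\}$. Different choices of $v$ need different pools. ∎

**Lemma 2.** Use $M$ pools. Condition on $X$ and suppose $K\le K_0$. Place the $K$ infected blocks first, and let $\rho$ be the resulting fraction of positive pools. Its mean is

$$1-(1-1/M)^K\le1-e^{-K/(M-1)}\le1/2.$$

Moving one block changes $\rho$ by at most $1/M$, and $K\le M$. The bounded differences inequality gives $\Pr(\rho>1/\beta)\le e^{-2\delta^2M}$. Given the placement so far, $v\in U$ with probability $\rho^{D(v)}$. Summing over $v$ bounds the expected size of the second stage. Some fixed placement does at least as well as the average. ∎

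### A.2 Derivation of assumption 1 for the Reed–Frost model

Suppose $\max_u\mathrm E|C_u|\le\chi_0$. By symmetry, $\sigma(v)=\mathrm E|C_v|\le\chi_0$. Let $B_h(u)$ be the ball of radius $h$ around $u$ in the open graph.

*Part (a).* If $g<\infty$, then $\sum_vq_{uv}\le\chi_0$. Comparing with a branching process gives $\mathrm E\,e^{t|B_h(u)|}\le\psi_h(t)$, where

$$\psi_0(t)=e^t,\qquad\psi_h(t)=\exp\big(t+\chi_0(\psi_{h-1}(t)-1)\big).$$

For fixed $h$, this tends to $1$ as $t\to0$. If $g=\infty$, the tree-graph bound of Aizenman and Newman (1984) states that $\mathrm E|C_u|^n\le(2n-3)!!\,\chi_0^{2n-1}$ for $n\ge1$. Summing gives $\mathrm E\exp(|C_u|/2\chi_0^2)\le2$. In both cases (a) holds, and $\mathrm E|B_{3g}(u)|^2$ is uniformly bounded.

*Part (b).* If $u$ and $u'$ both reach $S$, then either they do so along edge-disjoint paths or they are within open distance $2g$. By the inequality of van den Berg and Kesten (1985), the first event has probability at most the product of the two individual probabilities. Pairs of the second kind lie in $B_{3g}(x)$ for some $x\in S$. Hence

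$$\operatorname{Var}r(S)\le\sum_{x\in S}\mathrm E|B_{3g}(x)|^2=O(|S|)=O(\sigma(S)).$$

*Part (c).* Give each seed its own label and its own independent copy of the open graph. Run the epidemic generation by generation. An infected individual reads its pairs with uninfected individuals from the copy belonging to its label. A newly infected individual inherits the label of one of its infectors. Each pair is read at most once, so the process has the correct law. Everyone with label $u$ lies in the outbreak of $u$ in copy $u$. ∎

### A.3 Proof of theorem 1

Implied constants may depend on $A$ and on the fixed parameters $\delta$ and $J$.

**Upper bound.** Fix $\delta\in(0,1/4)$ and an integer $J\ge1$, and take $\beta$ from lemma 2. Put

$$s_j=\varepsilon^{-j/J}\quad(0\le j<J),\qquad\ell=\big\lceil\log_\beta(L\varepsilon^{-1/J})\big\rceil.$$

*Step 1: the blocks.* For each $j$, take an optimal exact cover $x$ for $\kappa(s_j)$. Independently for each $S$, take a Poisson number of copies of $S$ with mean $\ell x_S$. Each $v$ then lies in a Poisson number of copies with mean $\ell$. Remove $v$ from surplus copies, or add copies of $\{v\}$, so that it lies in exactly $\ell$. The expected shortfall is at most $\sqrt\ell$.

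We may therefore fix a list of blocks, called band $j$, which covers everyone exactly $\ell$ times, has blocks of size at most $s_j$, and satisfies

$$Q_j:=\sum_{B\text{ in band }j}\sigma(B)\le\ell N\kappa(s_j)+\sqrt\ell\,N\chi.$$

Band $0$ consists of singletons. Use all $J$ bands, and let $Q=\sum_jQ_j$. Then $NJ\ell\le Q=O(NL)$.

*Step 2: few blocks are infected.* Let $C'_u$ be independent copies of the outbreaks, and let $J\ell Y_u$ be the number of blocks meeting $C'_u$. Then $Y_u\le|C'_u|$ and $\sum_u\mathrm EY_u=Q/(J\ell)$. By assumption 1(c), $K/(J\ell)$ is stochastically dominated by the sum of $Y_u$ over the seeds.

For $0<t\le1/(2A)$ and $y\ge0$, we have $e^{ty}\le1+ty+\frac32t^2A^2e^{y/A}$. By assumption 1(a),

$$\mathrm E\,e^{tK/(J\ell)}\le\exp\Big(\varepsilon\sum_u(\mathrm E\,e^{tY_u}-1)\Big)\le\exp\Big(\frac{t\varepsilon Q}{J\ell}+3A^2t^2k\Big).$$

Take $K_0=(1+\delta)\varepsilon Q$ and $t=\delta/(6A^2)$. Since $\varepsilon Q/(J\ell)\ge k$, we get $\Pr(K>K_0)\le\exp(-\delta^2k/12A^2)$. Also $M\ge k$. As $N=ke^L$ and $k/L\to\infty$, the last term in lemma 2 is $o(k)$.

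*Step 3: few individuals remain.* Infected individuals contribute at most $k\chi$ to $\sum_v\mathrm E\beta^{-D(v)}$. Let $v$ be healthy. If none of its blocks meets $X$, then $\beta^{-D(v)}\le\varepsilon$.

Otherwise, let $j\ge1$ be the first band in which one of its blocks meets $X$. Then $\beta^{-D(v)}\le\beta^{-j\ell}\le1/(s_jL)$. A block $B$ meets $X$ with probability at most $\varepsilon\sigma(B)$, so the expected number of individuals in infected blocks of band $j$ is at most $s_j\varepsilon Q_j$. Therefore

$$\sum_v\mathrm E\beta^{-D(v)}\le k\chi+k+\varepsilon Q/L=O(k).$$

Lemma 2 now gives $T^*\le(1+\delta)\varepsilon Q/\ln2+O(k)$, so

$$\tau\le(1+\delta)\frac{\ln2}{\ln\beta}\cdot\frac1J\sum_j\kappa(s_j)+o(1).$$

By monotonicity, the average exceeds $\int_0^1\kappa(\varepsilon^{-\theta})d\theta$ by at most $A/J$. Letting $\delta\to0$ and $J\to\infty$ proves the upper bound.

**Lower bound.** Take an optimal procedure, with $M$ nonempty first-stage pools. By the upper bound and lemma 1, both $M$ and $\mathrm E|U|$ are $O(kL)$. Fix $\delta<1/2$ with $1/\delta$ an integer. Give each first-stage pool $P$ the weight

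$$w_P=w\big((1-\delta)^2\varepsilon\sigma(P)\big).$$

By equation 1,

$$\varepsilon\sum_Pw_P\,\sigma(P)\le\frac{M(\ln2)^2}{(1-\delta)^2}\le\frac{\tau kL}{(1-\delta)^2}. \tag{3}$$

For $Y\subseteq V$, define

$$W(Y)=\sum_{P\cap Y\ne\emptyset}w_P,\qquad Z(Y)=\sum_ve^{-[W(Y\cup\{v\})-W(Y)]}.$$

The bracket is the weight of the pools that contain $v$ and miss $Y$. Hence $Z$ is increasing in $Y$.

*Step 1: a bound on $Z$.* Give each seed one of $1/\delta$ colors, uniformly and independently. Let $X'$ be the union of the outbreaks of the seeds of the first color. We claim

$$\mathrm E\,Z(X')=O(kL). \tag{4}$$

Call $v$ *bad* if it lies in a pool with $r(P)<(1-\delta)\sigma(P)$. By Chebyshev's inequality and assumption 1(b), the expected number of bad individuals is at most

$$\sum_P\frac{A|P|}{\delta^2\sigma(P)}\le\frac{AM}{\delta^2}.$$

Condition on all the sets $C_u$ and on the seeds of the first color. The other individuals are seeds independently, each with probability at least $(1-\delta)\varepsilon$. If a pool $P$ misses $X'$, none of the $r(P)$ sources that reach it has the first color. So $P$ is positive with probability at least $1-e^{-(1-\delta)\varepsilon r(P)}$. This is at least $e^{-w_P}$ if $P$ contains an individual who is not bad.

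Positivity of a pool is an increasing event in the seeds. By Harris's inequality, increasing events under a product measure are positively correlated. So for $v$ not bad, the conditional probability that $v\in U$ is at least $e^{-[W(X'\cup\{v\})-W(X')]}$. Each bad individual contributes at most $1$ to $Z$. Hence $\mathrm EZ(X')\le\mathrm E|U|+AM/\delta^2$, which proves equation 4.

*Step 2: the covering bound.* By equation 4, $Z(\emptyset)=O(kL)$. So the number of $v$ with $W(\{v\})<(1-\delta)L$ is $O(kL\varepsilon^{\delta-1})=O(NL\varepsilon^\delta)=o(N)$.

If $|P|>s$, then $\varepsilon\sigma(P)\to\infty$, so $\varepsilon|P|w_P=o(1)$ uniformly. The total of $|P|w_P$ over such pools is $o(M/\varepsilon)=o(NL)$. Thus only $o(N)$ individuals receive weight more than $\delta L$ from them.

It follows that the weights $x_P=w_P/((1-2\delta)L)$, on pools of size at most $s$, cover all but $o(N)$ individuals. Cover the rest by singletons. This costs $o(N)$, by Cauchy–Schwarz and assumption 1(a). Equation 3 gives

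$$\kappa(s)\le\frac{\tau}{(1-\delta)^2(1-2\delta)}+o(1).$$

*Step 3: the entropy bound.* Consider a random process that starts from the empty set. From the current set $Y$, it selects $v$ with probability $e^{-[W(Y\cup\{v\})-W(Y)]}/Z(Y)$ and adds $v$ to the set.

Fix a set $Y$ of size $n$. The exponents telescope and $Z$ is increasing, so the first $n$ selections list $Y$ in any given order with probability at least $e^{-W(Y)}Z(Y)^{-n}$. Summing over orders, sets and sizes gives

$$\sum_{Y\subseteq V}2^{-|Y|-1}\,|Y|!\;e^{-W(Y)}Z(Y)^{-|Y|}\le1.$$

Write $n=|X'|$. Gibbs' inequality and $n!\ge(n/e)^n$ yield

$$H(X')\le\mathrm E\,W(X')+\mathrm E\Big[n\ln\frac{2eZ(X')}{n}\Big]+\ln2.$$

Since $\ln x\le x$, the bracket is at most $n\ln(2eL)+Z(X')/L$. By equation 4, its mean is $O(k\ln L)$. Also $\mathrm EW(X')\le\delta\varepsilon\sum_Pw_P\sigma(P)$.

The set $X$ is the union of $1/\delta$ sets, each distributed as $X'$. Subadditivity of entropy and equation 3 give

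$$H(X)\le\frac{H(X')}{\delta}\le\frac{\tau kL}{(1-\delta)^2}+O(k\ln L).$$

Letting $\delta\to0$ in steps 2 and 3 proves the lower bound.

**Final statements.** For each fixed $s_0$, the bounds just proved give

$$\kappa(L/\varepsilon)-o(1)\le\tau\le\kappa(s_0)+\frac{A\ln s_0}{L}+o(1).$$

Taking $N\to\infty$, then $\varepsilon\to0$, then $s_0\to\infty$ proves (i).

For (ii), let $f(t)=\kappa(\exp e^t)$, a nonincreasing function with values in $[1,A]$. At $t=\ln L$, we have $\kappa(1/\varepsilon)=f(t)$ and $\kappa(L/\varepsilon)\ge f(t+1)$. For any $c>0$, the integral in the theorem is at most $f(t-c)+Ae^{-c}$. Thus

$$|\tau-f(t)|\le f(t-c)-f(t+1)+Ae^{-c}+o(1).$$

Choose $c$ and $A'$ so that the last two terms total at most $\delta/2$. The integral of $f(t-c)-f(t+1)$ over the real line is at most $(c+1)A$. So this difference exceeds $\delta/2$ on a set of measure at most $2(c+1)A/\delta$. Enlarging $A'$ completes the proof. ∎

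### A.4 Proof of theorem 2

**Many seeds.** We may take the outbreaks to be independent, and assumption 1 holds because $a+b$ is bounded. Singletons give $\kappa(s)\le1+a+b$. A community $S$ has $\sigma(S)\le m(1+b)$, so $\kappa(s)\le1+b$ for $s\ge m$. Theorem 1 gives the upper bound.

For the lower bound, we estimate the entropy. Let $X_0$ be the set of seeds. We have $H(X_0)\ge kL$ and $H(X_0\mid X)\le\mathrm E|X|\ln2=O(k)$. Hence

$$H(X)\ge kL+H(X\mid X_0)-O(k).$$

Given $X_0$, the individuals $v\notin X_0$ are infected independently, with probabilities $\pi_v\le\sum_{u\in X_0}q_{uv}$. Here $q_{uv}$ is $q_1$ or $q_2$, according to the communities of $u$ and $v$. So

$$H(X\mid X_0)\ge\sum_v\mathrm E\big[\ln(1/\pi_v);\ v\in X\setminus X_0\big].$$

Consider the event that $v$ is not a seed and $u$ is the only seed that transmits to it. These events are disjoint for different $u$, and each has probability at least $(1-O(\varepsilon))\varepsilon q_{uv}$. Conditionally on such an event, $\pi_v$ has mean at most $q_{uv}+\varepsilon(a+b)$.

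We have $q_1=O(1/m)$ and $q_2=O(1/N)=O(\varepsilon)$. By Jensen's inequality, the conditional mean of $\ln(1/\pi_v)$ is at least $\min\{\ln m,L\}-O(1)$ within a community, and at least $L-O(1)$ between communities. Summing gives

$$H(X)\ge k\big(L+a\min\{\ln m,L\}+bL\big)-O(k).$$

Theorem 1 completes the proof of (i).

**One seed.** Let $\mu=a+b$ and $H_0=a\ln(1/q_1)+b\ln(1/q_2)$. Since $q_2\le q_1\to0$, we have $H_0/\mu\to\infty$. Also $q_1\ge\mu/N\ge1/N$.

*Upper bound.* Fix $\delta$ and $\beta$ as in lemma 2. Let $\bar q=\max\{q_2,1/N\}$, and put

$$\ell_1=\lceil\log_\beta(1/q_1)\rceil,\qquad\ell_2=\lceil\log_\beta(q_1/\bar q)\rceil.$$

Both are $O(\ln N)$. Take $\ell_1$ copies of every singleton. For $i=1,\dots,\ell_2$, add a layer $i$, which splits each community into as few blocks as possible of size at most $n_i=\beta^i/(i^2q_1)$. All $n_i$ are at least $1$ once $q_1$ is small. These layers give each community at most $\sum_i(1+2m/n_i)=O(\mu)$ blocks.

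Let $Z_1$ and $Z_2$ count the secondary infections inside and outside the seed's community. Then

$$K\le\ell_1Z_1+(\ell_1+\ell_2)Z_2+O(\mu).$$

The random part is a sum of independent terms of size $O(\ln N)$, and the right side has mean at most $H_0/\ln\beta+O(\mu)$. Take $K_0=(1+\delta)H_0/\ln\beta$. Since $H_0\gg\ln^2N$, the Chernoff bound gives $\Pr(K>K_0)=o(1/N)$. Likewise $e^{-2\delta^2M}=o(1/N)$.

It remains to bound $\sum_v\mathrm E\beta^{-D(v)}$. Infected individuals contribute at most $\mu+1$, and healthy members of the seed's community contribute at most $mq_1$. For a healthy $v$ elsewhere, consider the first layer in which its block is infected, if there is one. Its contribution is at most

$$\beta^{-\ell_1-\ell_2}+\sum_in_iq_2\,\beta^{-\ell_1-i+1}\le\bar q+\beta q_2\sum_ii^{-2}.$$

The total is $O(\mu)$. Lemma 2 with $\delta\to0$ gives $T^*\le(1+o(1))H_0/(\ln2)^2$.

*Lower bound.* Take an optimal procedure with $M$ first-stage pools. By lemma 1 and the upper bound, $\mathrm E|U|=O(H_0)$. Condition on a seed $u$ for which the conditional mean of $|U|$ is no larger than this. The other individuals are infected independently, with probabilities $\pi_v\in\{q_1,q_2\}$. Ignore those with $\pi_v=0$.

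For a pool $P$ not containing $u$, let $\lambda_P=\sum_{v\in P}\pi_v$. Let $W_v$ be the sum of $w(\lambda_P)$ over such pools that contain $v$. Equation 1 gives $\sum_v\pi_vW_v\le M(\ln2)^2$, and Harris's inequality gives $\Pr(v\in U)\ge e^{-W_v}$. By Jensen's inequality,

$$H_0-M(\ln2)^2\le\sum_v\pi_v\ln\frac{e^{-W_v}}{\pi_v}\le\mu\ln\frac{\mathrm E|U|}{\mu}\le o(H_0).$$

Since $T^*\ge M$, this proves (ii). ∎

### A.5 Proof of theorem 3

**Entropy.** As in appendix A.4, $H(X)\ge kL-O(k)$. Conversely, $H(X_0)\le kL+k$. Given the seeds, we can find $X$ by revealing edges at infected vertices one at a time, in a fixed order. This gives a prefix-free binary code of length at most $\Delta|X|$. Hence $H(X\mid X_0)=O(k)$.

**Upper bound.** Delete $N\varphi(s)$ edges and use the resulting components as a partition. An outbreak is connected, so the number of parts it meets is at most one plus the number of deleted edges with both ends in it. Summing over sources gives

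$$\sum_S\sigma(S)\le N+\sum_{e\text{ deleted}}c_e.$$

Each $c_e$ is at most $\sigma(v)\le\chi_0$, where $v$ is an end of $e$.

**Lower bound.** Let $\partial S$ be the set of edges leaving $S$. At least $|\partial S|/\Delta$ outside vertices are adjacent to $S$, so $\sigma(S)\ge|S|+\alpha|\partial S|/\Delta$. An optimal exact cover therefore satisfies

$$\sum_Sx_S|\partial S|\le(\Delta/\alpha)N(\kappa(s)-1).$$

We round it by the method of Kleinberg and Tardos (2002). For fractional forms of hyperfiniteness, see also Lovász (2020). Give each $S$ an independent exponential clock of rate $x_S$, and assign each vertex to the first set containing it to ring. The resulting parts have size at most $s$.

An edge $e$ is cut only if the first set to ring among those that touch $e$ contains exactly one of its ends. These sets have total rate at least $1$, so this has probability at most $\sum_{S:\,e\in\partial S}x_S$. Hence $\varphi(s)\le(\Delta/\alpha)(\kappa(s)-1)$. The last statement of the theorem follows from theorem 1(i). ∎

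### A.6 Proof of theorem 4

In this proof, $\Delta$ and $R$ are large integers that tend to infinity after $N$. We use two consequences of assumption 1(a).

First, $\sigma(v)\ge\alpha\deg v$, so $\sum_v(\deg v)^2=O(N)$. Hence only $O(N/\Delta)$ edges touch vertices of degree above $\Delta$.

Second, any $n$ edges of a forest have total weight at most $A\sqrt{nN}$. To see this, root the forest, bound $c_e$ by $\sigma(v)$ for the lower end $v$ of $e$, and apply Cauchy–Schwarz.

**Upper bound.** Take a forest of weight $F$ and delete its edges at vertices of degree above $\Delta$. Root each remaining tree. Repeatedly cut off a deepest subtree with at least $\Delta$ vertices. This deletes $O(N/\Delta)$ edges in total and leaves pieces of size at most $\Delta^2$. The lost weight is $O(N/\sqrt\Delta)$.

If an outbreak meets a piece $S$, it contains more vertices of $S$ than forest edges of $S$. Taking expectations gives the bound of Hunter (1976),

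$$\sigma(S)\le\sum_{v\in S}\sigma(v)-\sum_{e\text{ in the piece}}c_e.$$

Hence $\kappa(\Delta^2)\le\chi-F/N+O(\Delta^{-1/2})$. Theorem 1 gives $\tau\le\chi-F/N+o(1)$.

**Lower bound.** Let $s=\sqrt L/\varepsilon$. By theorem 1, it suffices to show $\kappa(s)\ge\chi-F/N-o(1)$.

Let $n_t(S)$ be the number of components of the graph $(V,\{e:c_e>t\})$ that meet $S$. Kruskal's algorithm gives

$$F=\int_0^\infty(N-n_t(V))\,dt.$$

For a subgraph $\Gamma$ of $G$, define $\sigma_\Gamma$ like $\sigma$, but with transmission restricted to $\Gamma$ and to $\min\{g,R\}$ generations. Then $\sigma_\Gamma\le\sigma$.

*Step 1: forests.* We claim that if $\Gamma$ is a forest, then for every $S$,

$$\sigma_\Gamma(S)\ge\sum_{v\in S}\sigma_\Gamma(v)-\int_0^\infty(|S|-n_t(S))\,dt. \tag{5}$$

Define $n_t^\Gamma$ like $n_t$, using only the edges of $\Gamma$ with their weights from $G$. Since $n_t^\Gamma\ge n_t$, it suffices to prove equation 5 with $n_t^\Gamma$. Both sides are then additive over the components of $\Gamma$, so assume $S$ lies in one component.

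We use induction on $|S|$, the case $|S|=1$ being immediate. Let $e$ be a lightest edge of the smallest subtree that contains $S$. Removing $e$ splits $S$ into nonempty sets $S_1$ and $S_2$. An outbreak in $\Gamma$ that meets both sets contains both ends of $e$. Therefore

$$\sigma_\Gamma(S)\ge\sigma_\Gamma(S_1)+\sigma_\Gamma(S_2)-c_e.$$

By the choice of $e$, we also have $n_t^\Gamma(S)=n_t^\Gamma(S_1)+n_t^\Gamma(S_2)-\mathbf 1\{t<c_e\}$. The induction hypothesis now gives the claim.

*Step 2: truncation.* Form $G'$ by deleting the $o(N)$ edges in the definition of tree-like, and all edges at vertices of degree above $\Delta$. The restricted outbreak of $u$ in $G'$ equals $C_u$ unless $|C_u|>R$ or $C_u$ contains an end of a deleted edge.

By Markov's inequality and Cauchy–Schwarz, the expected number of such $u$ is $O(N/R+N/\sqrt\Delta)+o(N)$. Since $\sum_u\mathrm E|C_u|^2=O(N)$, another use of Cauchy–Schwarz gives

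$$\sum_v\sigma_{G'}(v)\ge N\big(\chi-\eta-o(1)\big),\qquad\eta=O\big((R^{-1}+\Delta^{-1/2})^{1/2}\big).$$

*Step 3: summing over the cover.* Let $|S|\le s$, and let $Y$ be the set of vertices within distance $R$ of $S$ in $G'$. For small $\varepsilon$, we have $|Y|\le\Delta^{R+1}|S|\le L/\varepsilon$. So deleting $o(|S|)$ edges from $G'[Y]$ leaves a forest $\Gamma$.

Each deletion changes $\sum_{v\in S}\sigma_{G'}(v)$ by at most $2\Delta^{2R+2}$. Equation 5 then gives

$$\sigma(S)\ge\sum_{v\in S}\sigma_{G'}(v)-\int_0^\infty(|S|-n_t(S))\,dt-o(|S|).$$

Sum this against an optimal exact cover. We have $\sum_Sx_S|S|=N$. Every component is covered with weight at least one, so $\sum_Sx_Sn_t(S)\ge n_t(V)$. Hence $\kappa(s)\ge\chi-F/N-\eta-o(1)$. Letting $R,\Delta\to\infty$ proves the lower bound.

**Final statements.** If $g=1$, then $\chi=1+2\alpha|E|/N$. Also $c_e\ge2\alpha$, with equality unless $e$ lies in a triangle. For large $N$, every triangle uses one of the $o(N)$ edges deleted in the definition of tree-like. So every edge of a triangle touches a fixed set of $o(N)$ vertices. By the degree bound, there are $o(N)$ such edges, and they carry weight $o(N)$ in any forest. Thus $F=2\alpha(N-c(G))+o(N)$.

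Next we check that both random graphs are tree-like. Fix $\eta>0$. In each model, the expected number of cycles of length at most $1/\eta$ is bounded, and we delete their edges. With high probability, every set $Y$ of at most $L/\varepsilon=o(N)$ vertices spans at most $(1+\eta)|Y|$ edges.

For regular graphs, this is the small-set expansion bound in Hoory et al. (2006, theorem 4.16): sufficiently small linear-size sets have at least $(d-2-2\eta)|Y|$ boundary edges. For the block model, all edge probabilities are at most $d'/N$ for a constant $d'$. A union bound makes the failure probability at most

$$\sum_{n\le L/\varepsilon}\big[e\,(ed')^{1+\eta}(n/N)^\eta\big]^n=o(1).$$

After the deletion, each component of an induced subgraph on such a set $Y$ is a tree or has more than $1/\eta$ vertices. So removing $2\eta|Y|$ edges makes the subgraph acyclic. Letting $\eta\to0$ slowly shows that the graphs are tree-like.

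In case (i), counting paths bounds $\mathrm E|C_u|$, so assumption 1 holds by appendix A.2. The graph is connected with high probability and converges locally to the $d$-regular tree. Hence

$$\chi\to\frac{1+\alpha}{1-(d-1)\alpha},\qquad\frac FN\to\frac{2\alpha}{1-(d-1)\alpha}.$$

In case (ii), we take the outbreaks to be independent. Assumption 1(a) holds with high probability because the empirical exponential moments of the degrees converge to those of a Poisson variable. The graph converges locally to the Poisson branching process with mean $d$. As for the Erdős–Rényi graph, $|E|/N\to d/2$ and $c(G)/N\to y-dy^2/2$. Substituting these limits gives the stated formulas. ∎
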